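# On the Size and Existence of Fixed Points for Q-Learning, Sarsa and R-Learning as Discounting Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Pendrith (2002) proved that discounted Q-Learning and Sarsa have fixed points in ergodic POMDPs under every continuous exploration strategy. Their proof rests on a bound of order $1/(1-\gamma)$ on the action values. We determine what replaces this bound when discounting is removed. For softmax exploration and $N+1$ observations, it is a tower of $N$ exponentials, and no shorter tower suffices.

The lower bound comes from a corridor of $N$ cells with one hidden bit. For $\gamma=1$ and any temperature $T\le 1/6$, every softmax fixed point of one-step Q-Learning or Sarsa needs a tower-sized expected number of steps to cross the corridor. An $\epsilon$-greedy fixed point needs at most $9N$. For $\gamma<1$, the lower bound is the smaller of the tower and $1/(2(1-\gamma))$, and online Q-Learning with suitably decreasing learning rates converges to the bad fixed point.

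The upper bound shows that softmax fixed points exist for R-Learning and for undiscounted episodic tasks with negative rewards. Continuity alone does not guarantee this. If the inverse temperature is a continuous function of the span of the table, the guarantee fails exactly when that function eventually dominates some iterated logarithm.

## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) can run Q-Learning or Sarsa on its observations. The values it learns then depend on its behavior, because behavior determines which hidden states lie behind each observation (Singh et al., 1994). Behavior in turn depends on the values, and under $\epsilon$-greedy action selection the two may never agree (Gordon, 1996). Perkins and Pendrith (2002) showed that continuous action selection removes this obstacle. Like de Farias and Van Roy (2000), they apply Brouwer's theorem. They also state, without proof, that their result carries over to R-Learning (Schwartz, 1993), and they expect a version for episodic tasks.

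Their argument needs the learned values to be bounded uniformly over policies. Discounting supplies such a bound. Without discounting there is none: values can grow without limit as the policy becomes deterministic. Softmax makes the policy more nearly deterministic as the values spread apart, so the two effects can reinforce each other.

Later existence results that we know of also use discounting, often together with control over how small the action probabilities can become. Perkins and Precup (2002) work with $\epsilon$-soft policies. Meyn (2024) tames softmax by raising its temperature as the parameters grow. Satpathy (2026) allows unmodified softmax in communicating environments and studies the number, stability and welfare of discounted fixed points, including how rarely chosen actions are valued. Bad fixed points are also well known (Singh et al., 1994; Young & Sutton, 2020). Our example resembles the construction of Li et al. (2023) for softmax policy gradient in that a delay compounds along a chain. Their bound concerns convergence time in a fully observed problem. We know of no earlier tower-type bound on the fixed points themselves.

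In this paper, we first construct a POMDP in which each additional observation exponentiates the size of the softmax fixed point (Theorem 1). We then prove a discount-free upper bound with the same number of exponentials (Theorem 2). This gives existence without discounting for a class of strategies that includes softmax (Theorem 3). The two bounds together give an exact threshold beyond which continuous softmax strategies lose their fixed points (Theorem 4). In particular, the extension to R-Learning is false for general continuous strategies. Finally, we show that discounted online Q-Learning converges to the fixed point in our example (Theorem 5).

## 2. POMDPs and Reactive Policies

The environment has $n$ states and a finite observation set $O$. State $s$ emits observation $o(s)$, and every observation is emitted by some state. Random observations reduce to this case by including the observation in the state. At observation $o$ the agent chooses from a set $A(o)$ of at most $m$ actions. Rewards are bounded in magnitude by 1 and have means $r_{s,a}$. Transition probabilities are $P_{s,a,s'}$, and $\eta$ is the smallest positive one.

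Let $\Pi$ be the set of reactive policies that give every available action positive probability. Following Perkins and Pendrith, we assume that the POMDP is *ergodic*: each $\pi\in\Pi$ makes the state chain irreducible. We write $\mu_\pi$ for its stationary distribution. Deterministic policies need not be irreducible.

A task is either *continuing* or *episodic*. An episodic task has a terminal state $\perp$ with its own observation, from which the process restarts. We count $\perp$ in $n$ and in $O$, and ergodicity refers to the process with restarts. In episodic tasks we always assume that $r_{s,a}<0$ for $s\ne\perp$. We write $J(\pi)$ for the expected length of an episode.

Each $\pi\in\Pi$ defines an *empirical model* on the observations:

$$
r^\pi_{o,a}=\sum_s\mu_\pi(s\mid o)\,r_{s,a},\qquad
P^\pi_{o,a,o'}=\sum_s\mu_\pi(s\mid o)\sum_{s':\,o(s')=o'}P_{s,a,s'} .
$$

Both quantities are continuous on $\Pi$, because $\mu_\pi$ is continuous and positive there.

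## 3. Agent Architecture

The agent keeps a table $Q(o,a)$ and follows the policy $\pi=X(Q)\in\Pi$ given by an exploration strategy $X$. Its updates bootstrap from

$$
V(o)=\max_aQ(o,a)\quad\text{(Q-Learning, R-Learning)},\qquad
V(o)=\sum_a\pi(o,a)Q(o,a)\quad\text{(Sarsa, in expectation)}.
$$

In episodic tasks, $V(\perp)=0$. The table is a *fixed point* if all expected updates vanish, that is, if

$$
Q(o,a)=r^\pi_{o,a}-\rho+\gamma\sum_{o'}P^\pi_{o,a,o'}V(o')\tag{1}
$$

for $\pi=X(Q)$, all nonterminal $o$, and all $a\in A(o)$. We consider three criteria.

- *Discounted:* $\gamma<1$ and $\rho=0$.
- *Undiscounted episodic:* $\gamma=1$ and $\rho=0$.
- *Average reward:* the task is continuing, $\gamma=1$, and $\rho$ is a learned scalar. A fixed point must satisfy (1) for some $\rho$. With the maximum, this is R-Learning.

We measure a table by its *span* $\operatorname{sp}(Q)$, the largest entry minus the smallest. In episodic tasks, the terminal value 0 counts as an entry.

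Softmax at temperature $T$ chooses $a$ with probability proportional to $e^{Q(o,a)/T}$. More generally, we call $X$ *regular* if it is continuous and has three properties.

1. In continuing tasks, adding a constant to the whole table does not change $X(Q)$.
2. At each $o$, some action maximizing $Q(o,\cdot)$ has probability at least $1/m$.
3. There is a positive nonincreasing function $\varphi$ such that every action at $o$ has probability at least $\varphi\big(\max_aQ(o,a)-\min_aQ(o,a)\big)$.

Softmax is regular with $\varphi(g)=e^{-g/T}/m$. By compactness, so is any continuous rule that looks only at differences within the current row and never favors a lower-valued action over a higher-valued one.

Towers are written $\exp_0(x)=x$ and $\exp_{j+1}(x)=e^{\exp_j(x)}$.

## 4. An Example Demonstrating the Cost of Softmax Exploration

The *sticky corridor* has cells $1,\dots,N$, followed by a terminal position $N+1$. An episode begins by entering cell 1, and every step has reward $-1$. Each time the agent enters a cell, it is independently *stuck* with probability $q\in(0,1)$ and *free* otherwise. It observes the cell but not this bit. There are two actions.

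- *Forward* ($F$) moves a free agent from cell $i$ into position $i+1$. It leaves a stuck agent stuck.
- *Back* ($B$) moves the agent into cell $i-1$, whether or not it is stuck. In cell 1, it re-enters cell 1.

This POMDP is ergodic, with $2N+1$ states and $N+1$ observations. In the *continuing corridor*, position $N+1$ is an ordinary state with two actions: *stay*, with reward 0, and *restart*, with reward $-1$, which enters cell 1.

Let $\kappa=q/(1-q)$ and $b_i=\pi(i,B)$. An entry into cell $i$ produces on average $1-q$ free steps and $q/b_i$ stuck steps. So the stationary probability $p_i$ of being free, given observation $i$, satisfies

$$
1/p_i=1+\kappa/b_i .\tag{2}
$$

In the empirical model, $F$ advances with probability $p_i$ and otherwise stays in place. An agent that seldom backs up therefore learns that its cell takes a long time to cross. This makes backing *into* that cell from the next one look expensive.

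To make this precise, put

$$
D_i=V(i+1)-V(i),\quad D_0=0,\quad g_i=Q(i,F)-Q(i,B),\quad u_i=1+(1-\gamma)V(i).
$$

**Lemma 1.** *In the episodic corridor, let $0<\gamma\le1$. Let $Q$ solve (1), for Q-Learning or Sarsa, with an arbitrary $\pi\in\Pi$. Then for $1\le i\le N$,*

$$
\gamma p_iD_i\ge u_i>0,\qquad g_i\ge u_i+\gamma D_{i-1},
$$

*and both weak inequalities are equalities for Q-Learning. Moreover, $J(\pi)\ge -V(1)$.*

*Proof:* For either rule, $V$ is at least the value of $\pi$ in the empirical model, where $\pi$ terminates with probability one. Hence $V(i)>-1/(1-\gamma)$ when $\gamma<1$, and $u_i>0$ in all cases. Equation (1) reads

$$
Q(i,F)-V(i)=-u_i+\gamma p_iD_i,\qquad Q(i,B)-V(i)=-u_i-\gamma D_{i-1}.
$$

Suppose that $D_{i-1}\ge0$, which is true for $i=1$. Then $Q(i,B)<V(i)$. Since $V(i)$ is a convex combination of the two entries, $Q(i,F)\ge V(i)$, with equality for Q-Learning. This gives both inequalities at $i$. It also gives $D_i>0$, so the induction continues.

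Finally, $-V(1)$ is at most the expected episode length of $\pi$ in the empirical model. With restarts, that model has the same stationary observation frequencies under $\pi$ as the POMDP. The mean return times to $\perp$ therefore agree, and this expected length equals $J(\pi)$. □

For undiscounted softmax Q-Learning, we have $u_i=1$ and $1/b_i=1+e^{g_i/T}$. Lemma 1 and (2) then determine the fixed point uniquely:

$$
D_i=1+\kappa\left(1+e^{(1+D_{i-1})/T}\right).\tag{3}
$$

Suppose that $q=1/4$ and $T=1$. Then

$$
D_1\approx2.24,\qquad D_2\approx9.84,\qquad D_3\approx1.7\times10^4,\qquad D_4>10^{7000}.
$$

The fixed-point policy takes more than $10^{7000}$ steps, on average, to cross four cells.

The task itself is easy. Keep $q=1/4$ and let $b_i=1/9$ in every cell. A stay in a cell then lasts 3 steps on average and ends in a forward move with probability $2/3$. The expected time $\tau_i$ from entering $i$ to first entering $i+1$ satisfies $\tau_i=3+(\tau_{i-1}+\tau_i)/3$, with $\tau_0=0$. So $\tau_i\le9$ and $J\le9N$. Lemma 1 gives $g_i>0$ under every policy. This policy is therefore the unique policy fixed point of $\epsilon$-greedy exploration that takes the worse action with probability $\epsilon=1/9$.

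**Theorem 1.** *Let $T>0$, $\kappa\ge2T$ and $0<\gamma\le1$, and define*

$$
L=\min\left\{\frac1{2(1-\gamma)},\ T\exp_N\!\Big(\frac1{2T}\Big)\right\},
$$

*where the first term is infinite if $\gamma=1$. In the episodic corridor, every softmax fixed point of Q-Learning or Sarsa has $\operatorname{sp}(Q)\ge L$ and $J(X(Q))\ge L$. In the continuing corridor, $\operatorname{sp}(Q)\ge L$ for every softmax fixed point of Q-Learning ($\gamma<1$) or R-Learning ($\gamma=1$).*

*Proof:* In the episodic case it suffices to show that $-V(1)\ge L$. We may assume that $-V(1)\le1/(2(1-\gamma))$. Since $V$ increases along the corridor, $u_i\ge1/2$ for every $i$. By Lemma 1 and (2),

$$
\gamma D_i\ge\frac{u_i}{p_i}\ge\frac\kappa2\,e^{g_i/T}\ge Te^{g_i/T}.
$$

Lemma 1 also gives $g_1\ge1/2$ and $g_{i+1}\ge\gamma D_i$. Thus $g_{i+1}/T\ge e^{g_i/T}$, and

$$
-V(1)\ge D_N\ge T\exp_N(1/(2T)).
$$

Now consider the continuing corridor. For discounted Q-Learning, $V(N+1)=0$, because staying earns 0 and no reward is positive. For R-Learning, the inequality $Q(N+1,\text{stay})\le V(N+1)$ gives $\rho\ge0$. Equation (1) at an observation maximizing $V$ gives $\rho\le0$. So $\rho=0$, and we may shift $Q$ to make $V(N+1)=0$. In both cases (2) is unchanged, so the rows for cells $1,\dots,N$ form a fixed point of the episodic corridor. Hence $\operatorname{sp}(Q)\ge -V(1)\ge L$. □

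The choice $q=1/4$ satisfies $\kappa\ge2T$ for every $T\le1/6$. Section 6 shows that the fixed points in Theorem 1 exist.

## 5. Size of Fixed Points

Could the feedback in the corridor run away altogether? It cannot, for the following reason. At the observations of lowest value, no action can look much worse than another, so all actions are tried reasonably often. The agent then has a way out of those observations, and this limits how far above them the next observation can lie. The following lemma supplies the way out.

**Lemma 2.** *Let $\pi\in\Pi$, and let $W$ be a nonempty proper subset of $O$ that does not contain $\perp$. Suppose that $\pi(o,a)\ge b$ for all $o\in W$ and $a\in A(o)$. Then some $o\in W$ and $a\in A(o)$ satisfy*

$$
\sum_{o'\notin W}P^\pi_{o,a,o'}\ge\frac{(b\eta)^n}{n}.
$$

*Proof:* Among the states with observations in $W$, let $s_0$ have the largest stationary probability. By ergodicity, there is a path of positive probability from $s_0$ to a state with observation outside $W$. Let $s_0,\dots,s_l$ be a shortest one. Then $l\le n$, and $s_0,\dots,s_{l-1}$ all have observations in $W$.

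Stationarity gives $\mu_\pi(s_{j+1})\ge b\eta\,\mu_\pi(s_j)$ along the path. The observation $o=o(s_{l-1})$ has stationary probability at most $n\mu_\pi(s_0)$. Hence $\mu_\pi(s_{l-1}\mid o)\ge(b\eta)^{l-1}/n$. The last action on the path leaves $W$ from $s_{l-1}$ with probability at least $\eta$. □

**Theorem 2.** *Consider an ergodic POMDP, a regular strategy, and either choice of $V$, under any of the three criteria. Every fixed point satisfies*

$$
\operatorname{sp}(Q)\le2\,\Phi^{(|O|-1)}(2),\qquad\text{where}\quad\Phi(y)=2+\frac{2nmy}{(\eta\,\varphi(my))^{n}}
$$

*and the superscript denotes iteration. For softmax at temperature $T$,*

$$
\operatorname{sp}(Q)\le\exp_{|O|-1}(4K),\qquad\text{where}\quad K=nm\Big(\frac1T+3+\ln\frac m\eta\Big).
$$

*Proof:* If $\gamma<1/2$, then $\operatorname{sp}(Q)\le4$ and both bounds hold. Assume that $\gamma\ge1/2$.

Let $v=\min_oV(o)$, $\tilde Q=Q-v$ and $\tilde V=V-v\ge0$. Then

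$$
\tilde Q(o,a)=r^\pi_{o,a}-\tilde\rho+\gamma\sum_{o'}P^\pi_{o,a,o'}\tilde V(o'),\qquad\tilde\rho=\rho+(1-\gamma)v.\tag{4}
$$

In every case $|\tilde\rho|\le1$. With discounting, this follows from $|v|\le1/(1-\gamma)$. In undiscounted episodic tasks, $\tilde\rho=0$. For average reward, equation (1) at a maximizer and at a minimizer of $V$ gives $|\rho|\le1$.

List the observations $o_1,o_2,\dots$ in nondecreasing order of $V$. In an episodic task we may put $\perp$ last, since negative rewards and (1) rule out a positive maximum of $V$. Let $y_j=\tilde V(o_j)+2$, so that $y_1=2$.

Fix $j<|O|$ and put $W=\{o_1,\dots,o_j\}$. By (4), every number $\tilde Q(o,a)+2$ is nonnegative. Under either rule, $V(o)$ gives weight at least $1/m$ to a largest entry of its row. Therefore

$$
0\le\tilde Q(o,a)+2\le my_j\qquad\text{for all }o\in W,\ a\in A(o).
$$

So every action at an observation in $W$ has probability at least $\varphi(my_j)$. Take the pair $(o,a)$ provided by Lemma 2. Since $\tilde V\ge y_{j+1}-2$ outside $W$, equation (4) gives

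$$
my_j\ \ge\ \tilde Q(o,a)+2\ \ge\ \frac12\cdot\frac{(\eta\,\varphi(my_j))^n}{n}\,(y_{j+1}-2).
$$

That is, $y_{j+1}\le\Phi(y_j)$. Since $\Phi$ is increasing, $y_{|O|}\le\Phi^{(|O|-1)}(2)$. By (4), all entries of $\tilde Q$ lie in $[-2,y_{|O|}]$, as does the shifted terminal value if there is one. This proves the first bound.

For softmax and $y\ge2$,

$$
\Phi(y)\le3nmy\,(m/\eta)^n\,e^{nmy/T}\le e^{Ky}.
$$

Since $2K\le e^{Ky}$, it follows that $2K\Phi(y)\le e^{2Ky}$. By induction, $2K\Phi^{(j)}(2)\le\exp_j(4K)$. As $K\ge1$, the second bound follows. □

**Corollary 1.** *Fix $N$ and $q=1/4$. As $T\to0$, the $N$-fold iterated logarithm of the span of any softmax fixed point in the undiscounted episodic corridor is $\Theta(1/T)$. The same holds for R-Learning in the continuing corridor. Hence the height $|O|-1$ in Theorem 2 cannot be lowered.*

This follows from Theorems 1 and 2, since $|O|=N+1$.

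The proof also shows what a tower requires. If action probabilities have a positive floor, then $\varphi$ can be taken constant. In that case $\Phi$ is affine and the bound is singly exponential. The same is true, at every temperature, in an episodic task where every deterministic reactive policy terminates from every state. There the path in Lemma 2 can follow the most probable action at each observation, so $1/m$ can replace $b$. The corridor fails this condition, because always going forward can leave the agent stuck forever.

## 6. Existence of Fixed Points without Discounting

Perkins and Pendrith's Theorem 1 assumes that the solution of (1) is bounded over $\pi\in\Pi$. This fails at $\gamma=1$ even for one cell, where Q-Learning has $D_1=1+\kappa/b_1$. However, Theorem 2 bounds the self-consistent solutions, and this is enough for the standard vanishing-discount argument (Puterman, 1994).

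**Theorem 3.** *Let $X$ be regular. R-Learning and average-reward Sarsa have fixed points in every ergodic continuing POMDP. Undiscounted Q-Learning and Sarsa have fixed points in every ergodic episodic POMDP with negative rewards.*

*Proof:* For $\gamma<1$ and fixed $\pi$, equation (1) is the fixed-point equation of a contraction. Its solution is continuous in $\pi$ and bounded by $1/(1-\gamma)$. As in Perkins and Pendrith (2002), Brouwer's theorem gives a fixed point $Q_\gamma$ with respect to $X$. This applies to both continuing and episodic tasks.

In the episodic case, Theorem 2 bounds $Q_\gamma$ uniformly in $\gamma$, because the span includes the terminal value 0. In the continuing case, it bounds the shifted tables $\tilde Q_\gamma$. These satisfy (4) with $|\tilde\rho_\gamma|\le1$, and $X(\tilde Q_\gamma)=X(Q_\gamma)$.

Choose a sequence $\gamma\uparrow1$ along which the tables converge to some $Q$ and, in the continuing case, $\tilde\rho_\gamma$ converges too. The policies converge to $X(Q)$, which belongs to $\Pi$. The empirical models therefore converge to that of $X(Q)$. Passing to the limit gives (1) with $\gamma=1$. □

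## 7. Non-Existence of Fixed Points under Continuous Exploration

Regularity cannot be weakened to continuity. Let $\beta:[0,\infty)\to(0,\infty)$ be continuous, and let $X_\beta$ be softmax at temperature $1/\beta(\operatorname{sp}(Q))$. This is a continuous exploration strategy in the sense of Perkins and Pendrith, so it always has discounted fixed points.

Consider R-Learning in the continuing corridor with $N=1$ and $q=1/2$. This POMDP has three states. Take $\beta(\sigma)=1+\sigma$. As shown in the proof of Theorem 1, a fixed point must satisfy the episodic equations in cell 1. By (3), a fixed point of span $\sigma$ would have

$$
\sigma\ge D_1=2+e^{1+\sigma},
$$

which is impossible. Our two tower bounds say exactly how slowly $\beta$ must grow to avoid such failures.

**Theorem 4.** *R-Learning has a fixed point with respect to $X_\beta$ in every ergodic continuing POMDP if and only if*

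$$
\text{for every }j\ge0\text{ there is a }\sigma\text{ such that }\exp_j(\beta(\sigma))<\sigma.\tag{5}
$$

*The same equivalence holds for undiscounted Q-Learning, and for undiscounted Sarsa, over ergodic episodic POMDPs with negative rewards.*

*Proof:* Assume (5) and fix the POMDP. At a constant inverse temperature $x$, the quantity $4K$ in Theorem 2 is at most $C(1+x)$, where $C$ depends only on the POMDP. For $i\ge1$, convexity gives $\exp_i(x)\ge\exp_i(0)(1+x)$, and $\exp_i(0)\to\infty$. So there is a $j$ such that, for every $x>0$, all fixed points at inverse temperature $x$ have span at most $\exp_j(x)$.

Choose $\sigma$ for this $j$ by (5). Let $X'$ be softmax with inverse temperature $\beta(\min\{\operatorname{sp}(Q),\sigma\})$. This inverse temperature is bounded, so $X'$ is regular and has a fixed point $Q$ by Theorem 3. If $\operatorname{sp}(Q)\ge\sigma$, then $Q$ is also a fixed point at the constant inverse temperature $\beta(\sigma)$. That would imply $\operatorname{sp}(Q)\le\exp_j(\beta(\sigma))<\sigma$, a contradiction. Hence $\operatorname{sp}(Q)<\sigma$. It follows that $X'(Q)=X_\beta(Q)$, so $Q$ is a fixed point of $X_\beta$.

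Conversely, suppose that for some $j$ we have $\exp_j(\beta(\sigma))\ge\sigma$ for all $\sigma$. Then $\beta(\sigma)\to\infty$, so $\beta_0=\inf\beta$ is positive. Take the corridor of the appropriate kind with $N=j+2$ and $\kappa=2/\beta_0$. Suppose that it has a fixed point of span $\sigma$, and put $x=\beta(\sigma)$. This is also a softmax fixed point at the constant temperature $1/x\le\kappa/2$. Theorem 1 gives

$$
\sigma\ \ge\ \frac{\exp_{j+2}(x/2)}{x}\ \ge\ \frac{\exp_{j+1}(x)}{x}\ >\ \exp_j(x)\ \ge\ \sigma .
$$

The second inequality uses $e^{x/2}\ge x$. The third uses $e^y>y^2\ge xy$ for $y=\exp_j(x)$. This contradiction shows that there is no fixed point. □

Condition (5) fails precisely when $\beta(\sigma)$ is eventually at least some fixed iterated logarithm of $\sigma$. For example, the inverse temperature $\ln\ln(\sigma+16)$ leaves R-Learning with no fixed point in a four-cell corridor.

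## 8. Example Revisited

A bad fixed point matters more if learning finds it. In the discounted corridor, it does.

We use the following standard stochastic approximation result (Benveniste et al., 1990; Borkar, 2008, Chapter 6). Let $\theta_{t+1}=\theta_t+\alpha_th(\theta_t,Z_{t+1})$, where $Z_t$ takes finitely many values and, given the past, $Z_{t+1}$ has law $M_{\theta_t}(Z_t,\cdot)$. Assume that:

- each $M_\theta$ is irreducible, with stationary law $\nu_\theta$;
- $h$ and $M_\theta$ are locally Lipschitz in $\theta$;
- the rates $\alpha_t$ are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$;
- the iterates stay in a compact set.

Then, almost surely, the limit points of $\theta_t$ form a compact invariant set of the equation $\dot\theta=\sum_z\nu_\theta(z)h(\theta,z)$.

**Theorem 5.** *In the episodic corridor with $0<\gamma<1$ and any $T>0$, softmax Q-Learning has exactly one fixed point $Q^*$. Suppose that the agent starts from $Q=0$, selects actions from its current table, and updates after every step with rates $\alpha_t\in(0,1]$ as above. Then its table converges to $Q^*$ almost surely.*

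*Proof:* Let $Q^*$ be a fixed point, and mark the associated quantities with stars. For any table $Q$, let $\delta_Q(i,a)$ be the right side of (1) minus the left side, with $\pi=X(Q)$. Put $\Delta=\|Q-Q^*\|_\infty$, so that $|V-V^*|\le\Delta$. We claim that

$$
\begin{aligned}
Q(i,a)-Q^*(i,a)=\Delta\ &\Longrightarrow\ \delta_Q(i,a)\le-(1-\gamma)\Delta,\\
Q(i,a)-Q^*(i,a)=-\Delta\ &\Longrightarrow\ \delta_Q(i,a)\ge(1-\gamma)\Delta.
\end{aligned}\tag{6}
$$

For $a=B$ this is immediate, since that action's empirical transition does not depend on the policy.

Suppose that $Q(i,F)-Q^*(i,F)=\Delta$. Then $g_i\ge g_i^*$, so $b_i\le b_i^*$, and (2) gives $p_i\le p_i^*$. Since $D_i^*>0$ by Lemma 1,

$$
\begin{aligned}
\delta_Q(i,F)&\le-1+\gamma\big(V^*(i)+p_iD_i^*+\Delta\big)-Q^*(i,F)-\Delta\\
&=\gamma(p_i-p_i^*)D_i^*-(1-\gamma)\Delta\ \le\ -(1-\gamma)\Delta .
\end{aligned}
$$

When the deviation is $-\Delta$, all these inequalities reverse. This proves (6). Applying (6) to any other fixed point shows that $Q^*$ is unique.

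The updates keep the table in the box $[-1/(1-\gamma),0]^{2N}$. Let $Z_t$ be the latest state-action-state transition, counting a restart as a transition with no update. The stochastic approximation result applies, with mean equation

$$
\dot Q(i,a)=\mu_\pi(i)\,\pi(i,a)\,\delta_Q(i,a),\qquad\pi=X(Q).
$$

On the box, the weights $\mu_\pi(i)\pi(i,a)$ are at least some $c>0$. By (6), along any solution in the box the upper right derivative of $\Delta$ is at most $-c(1-\gamma)\Delta$. The only nonempty compact invariant subset of the box is therefore $\{Q^*\}$. □

For a numerical illustration, take two cells, $q=1/4$, and the temperature $T=0.05$ used in Perkins and Pendrith's simulations. For every $\gamma\in(0,1)$ with $1/(1-\gamma)\le10^{9000}$, Theorems 1 and 5 show that online Q-Learning converges to a policy whose episodes last at least $1/(2(1-\gamma))$ steps on average. The $\epsilon$-greedy fixed point with $\epsilon=1/9$ takes at most 18.

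## 9. Conclusions and Future Work

The existence theorem of Perkins and Pendrith survives the removal of discounting for softmax and other regular strategies, but not for all continuous ones. For softmax, the best discount-free bound on the fixed points is a tower whose height is one less than the number of observations. In the corridor, this tower also measures the cost of the learned behavior. Perkins and Pendrith saw a softmax agent earn less than a chattering $\epsilon$-greedy agent in their example. The corridor shows that the disadvantage of softmax can exceed every elementary function of the problem size, even when both strategies have fixed points.

Several questions remain. Our bounds agree on the height of the tower, but not on how the quantity at its top depends on the number of states. We proved online convergence only for discounted Q-Learning with decreasing learning rates, and we give no rate. An agent with a constant learning rate changes its values while it is stuck and may escape much sooner. Finally, all our results concern one-step updates. Eligibility traces let the benefit of backing up reach the action that caused it, and we leave open whether towers occur for Sarsa($\lambda$) with $0<\lambda<1$.
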